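# On the Difficulty of Telling Whether an Agent Cares About Its Decision

Claude

*Autonomous unpublished manuscript*

## Abstract

When does an agent in a game care about its decision? Pfeffer and Gal showed that, under well-distinguishing (WD) strategies, it can care only if one of four reasoning patterns appears in the game's Multi-Agent Influence Diagram (MAID). We ask whether this test can be made exact by also consulting the probability and utility tables, when decisions may have many observations. We show that the exact question is EXP-complete, and that the elimination process defining WD can take exponentially many rounds. For WD equilibria of two-agent games the question is NEXP-complete. It follows, with no complexity assumption, that every sound, complete and efficiently checkable way of explaining why an agent cares in a WD equilibrium needs exponentially long explanations. These bounds hold when one agent sends a single bit to another, on graphs whose underlying undirected graph has treewidth at most six. With three agents, the question is EXP-hard for every refinement of WD that always retains a Nash equilibrium.

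## Introduction

How can we tell whether an agent has any reason to prefer one action to another? Pfeffer and Gal (2007) studied this question for games represented as MAIDs (Koller & Milch 2001). They call a decision *motivated* if the choice of action can affect its owner's expected utility. They restrict the agents to *well-distinguishing* (WD) strategies, which are obtained by repeatedly forbidding distinctions that make no difference. They show that these strategies include a Nash equilibrium, and that every motivated decision exhibits one of four patterns of paths: direct effect, manipulation, signaling, or revealing/denying. Antos and Pfeffer (2008), building also on Milch and Koller (2008), turned this into a polynomial-time simplification algorithm.

The test can err in one direction. A pattern may be present in the graph while the numbers in the game leave the agent indifferent. Antos and Pfeffer note this limitation and suggest examining the parameters. One might hope for an efficient exact test. Failing that, one might hope for a richer catalogue of explanations that covers exactly the motivated decisions, or for a solution concept that is easier to work with. We rule out all three in the worst case. Throughout, the input consists of the graph and the tables of its chance and utility nodes, and the number of observations at a decision is unrestricted.

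First, motivation with respect to WD strategies is EXP-complete (Theorem 9). The hard games have two agents. Alice sends one costless bit, Bob takes a binary action, and all utilities lie in $\{-1,0,1\}$. There is one graph for each $n$, with $2n+8$ nodes, and Alice's only reasoning pattern is signaling. Her motivation can survive $2^n$ rounds of elimination and then disappear. A variant shows that the problem remains hard when the two utilities are identical, or sum to zero (Proposition 10).

Second, on the same graphs, motivation with respect to WD equilibria is NEXP-complete (Theorem 12). Any sound and complete system of explanations for it that can be checked in polynomial time therefore needs explanations of exponential length (Corollary 13).

Third, with three agents, motivation is EXP-hard for every solution concept that lies within WD and always contains a Nash equilibrium. The same games give hardness for Nash equilibrium and for rationalizability (Theorem 14). We also show that each of the four patterns, occurring alone, is enough to make motivation under WD strategies EXP-hard (Corollary 15).

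We know of no earlier lower bounds for WD strategies. Fox et al. (2023) study best responses and equilibria in MAIDs of small in-degree, where strategies have polynomial size. Exponential-time hardness is known for value and payoff questions in succinct games (Feigenbaum, Koller, & Shor 1995; Schoenebeck & Vadhan 2012) and in decentralized control (Bernstein et al. 2002). Our question is whether an agent is indifferent in every situation it can face, and in the games of Theorem 9 no strategy is strictly dominated. Babichenko et al. (2024) prove NP-hardness for explicitly given cheap-talk games, but find a sender-optimal equilibrium efficiently when the receiver has two actions. Their receiver has no private information, whereas ours does.

Several ingredients are borrowed. Our parity device adapts the gadget of Cai, Fürer, and Immerman (1992), which Grohe (1999) used to make partition refinement evaluate circuits. Performing arithmetic through indifference follows Daskalakis, Goldberg, and Papadimitriou (2009). The dominance argument in Theorem 14 is in the spirit of Knuth, Papadimitriou, and Tsitsiklis (1988) and Rubinstein (1989).

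## Preliminaries

A MAID is a directed acyclic graph of chance, decision and utility nodes with finite domains. Chance and utility nodes come with tables of rational numbers. As in Pfeffer and Gal, each agent $A$ owns one decision $D_A$. A *context* $\mathbf q$ is an assignment to the parents of $D_A$, and a strategy $\sigma_A$ gives a distribution over actions for each context. We write $\mathrm{EU}^{\boldsymbol\sigma}[A\mid \mathrm{Do}(d),\mathbf q]$ for the expected utility of action $d$ in context $\mathbf q$ under the profile $\boldsymbol\sigma$. It depends only on the other agents' strategies $\boldsymbol\sigma_{-A}$.

We discard contexts that are impossible under every profile, and compare conditional expectations only at profiles where they are defined. The next two definitions are due to Pfeffer and Gal.

**Definition 1:** $D_A$ is *motivated* with respect to a set of profiles if, at some profile in the set and in some context, two of its actions have different expected utilities.

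**Definition 2:** Let $\mathrm{WD}_0$ contain all strategies. A strategy $\sigma_A\in\mathrm{WD}_k$ belongs to $\mathrm{WD}_{k+1}$ if each distinction it makes has a *witness* $\boldsymbol\sigma_{-A}\in\mathrm{WD}_k$, in the following sense.

1. If $\sigma_A(\mathbf q_1)\ne\sigma_A(\mathbf q_2)$, then against some witness, some action has different expected utilities in $\mathbf q_1$ and $\mathbf q_2$.
2. If $\sigma_A(\mathbf q)$ gives two actions different probabilities, then against some witness, they have different expected utilities in $\mathbf q$.

Let $\mathrm{WD}=\bigcap_k\mathrm{WD}_k$. A *WD equilibrium* is a Nash equilibrium made of WD strategies.

The uniform strategy is always WD. If all of $A$'s contexts have positive probability under $\boldsymbol\sigma_{-A}$, the *balanced response* of $A$ randomizes uniformly among the best actions in each context.

**Lemma 3:** *A balanced response to strategies in $\mathrm{WD}_k$ belongs to $\mathrm{WD}_{k+1}$.*

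**Proof:** The response treats contexts with the same expected utilities alike, and likewise actions with the same expected utility. So $\boldsymbol\sigma_{-A}$ witnesses all its distinctions. This witness is available in each of the first $k+1$ rounds. ∎

We next record the upper bounds that our constructions will match.

**Proposition 4:** *In a MAID of size $N$, the sequence $\mathrm{WD}_k$ stabilizes within $2^{O(N)}$ rounds. Motivation with respect to WD strategies is in EXP. With two agents, motivation with respect to WD equilibria is in NEXP.*

**Proof:** A profile has $2^{O(N)}$ entries. Each $\mathrm{WD}_k$ is cut out of the set of profiles by equalities between entries, and it contains the strictly positive uniform profile. Hence each round that changes the set lowers its dimension, which proves the first claim.

Let $P_{\mathbf q}$ be the probability of $\mathbf q$, and let $F_{\mathbf q,d}=P_{\mathbf q}\cdot\mathrm{EU}[A\mid\mathrm{Do}(d),\mathbf q]$, taken to be zero when $P_{\mathbf q}=0$. Both are polynomials of degree at most $N$ in the entries of $\boldsymbol\sigma_{-A}$. A witness for condition 1 exists exactly when, for some $d$, the polynomial $F_{\mathbf q_1,d}P_{\mathbf q_2}-F_{\mathbf q_2,d}P_{\mathbf q_1}$ does not vanish identically on $\mathrm{WD}_k$. For condition 2 and for motivation, the polynomial is $F_{\mathbf q,d}-F_{\mathbf q,d'}$. To perform each test, substitute a parametrization of the affine hull of $\mathrm{WD}_k$ and expand. There are $2^{O(N^2)}$ monomials, so the whole process takes exponential time.

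With two agents, $F_{\mathbf q,d}$ is linear in the other agent's strategy. Guess a set of permitted actions for every context. Require that other actions have probability zero, that permitted actions maximize $F_{\mathbf q,d}$, and that the equalities defining WD hold. Add one guessed strict inequality $F_{\mathbf q,d}>F_{\mathbf q,d'}$ for the decision in question. This is a linear feasibility problem of exponential size. ∎

We use three standard facts, in which $m$ is the length of an input.

- **Alternation** (Chandra, Kozen, & Stockmeyer 1981). Every language in deterministic time $2^{O(m)}$ is accepted by an alternating Turing machine that uses space $O(m)$ and halts on all branches. We may assume one tape and two successors, possibly equal, for each non-halting configuration.
- **Succinct Cook–Levin** (see Papadimitriou & Yannakakis 1986). For every language in nondeterministic time $2^{O(m)}$, the tableau construction gives a 3CNF formula that is satisfiable exactly when the input is in the language. Its clauses and variables have $O(m)$-bit names, and the literals of a named clause can be computed from the input in space $O(m)$.
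- **Time hierarchies** (Hartmanis & Stearns 1965; Seiferas, Fischer, & Meyer 1978). For both deterministic and nondeterministic machines, some language is in time $2^{O(m)}$ but not in time $O(2^m)$.

By padding, the first two facts apply to some EXP-complete and some NEXP-complete language, respectively.

## Signaling Games That Compute

The idea of the construction is as follows. Alice sees a configuration of a machine together with three random bits. Bob sees either the same configuration or a related one, and he does not know which. His payoff depends on the parity of Alice's bits, so he has reason to listen only if she has reason to attend to all three. Each bit matters to her only if Bob listens at certain other configurations. In this way, reasons to listen propagate along the machine's computation.

Fix finite sets $Q$ and $\Gamma$, let $n\ge3$, and let $W=Q\times\Gamma^n$. We call $w=(w_0,\dots,w_n)\in W$ a *word*, $w_0$ its *state*, and $(w_0,w_1,w_n)$ its *header*. A map $g:W\to W$ is *local* if each coordinate $g(w)_i$ is a function of the header and of the $w_j$ with $|j-i|\le1$. This function may vary with $i$. The identity and the constant maps are local, as is any map that chooses among local maps according to the header.

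A configuration of a Turing machine with a circular tape of $n$ cells is a word, where we list the tape starting from the scanned cell. A step changes the state, rewrites $w_1$, and rotates the tape by one place. The two successor maps $c_1,c_2$ are therefore local.

Let $G_n$ be the following graph, in which $X_i$, $T$, $H$ and $Y_i$ are chance nodes.

| Node | Parents |
|---|---|
| $X_0,\dots,X_n$ and $T$ | none |
| $H$ | $X_0,X_1,X_n,T$ |
| $Y_i$, for $0\le i\le n$ | $H$ and those of $X_{i-1},X_i,X_{i+1}$ that exist |
| $D_A$ | $X_0,\dots,X_n,T$ |
| $D_B$ | $Y_0,\dots,Y_n,D_A$ |
| $U_A$ and $U_B$ | $H,D_B$ |

Every chance or utility node has at most four parents. The underlying undirected graph has treewidth at most six: take the bags $\{X_{i-1},X_i,X_{i+1},Y_i\}$ in order, then $\{T,U_A,U_B\}$, and add $H,D_A,D_B$ to every bag. The moral graph has large treewidth, because each decision has $n+2$ parents.

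Bob's decision has a direct effect. Alice's decision has the signaling pattern, through $D_A\to D_B\to U_A$, the back-door path $D_A\leftarrow T\to H\to U_B$, and $T\to H\to U_A$. It has no other pattern. Its only child is $D_B$, and every front-door path to $U_B$ is blocked at $D_B$ or at some $Y_i$.

**Definition 5:** A *probe game* is a MAID on $G_n$ of the following form. There is a finite set $R$ of *probes*, one of which is called *stay*. For each *tag* $\tau\in\{0,1\}^3$ and each probe $r$ there is a local map $g_{\tau,r}$, which is the identity when $r$ is stay. Nature draws $X=w$, $T=\tau$ and $r$ independently and uniformly. The node $H$ records the header of $w$, the tag and the probe, and $Y=g_{\tau,r}(w)$. Alice then chooses $a\in\{-1,1\}$, and Bob chooses $b\in\{-1,1\}$.

The probe is drawn by the table at $H$. For fixed $Q$, $\Gamma$ and $R$, the tables have $O(n)$ entries in total. The stay probe makes every context possible.

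We describe strategies by their expected actions: $s(w,\tau)$ for Alice, and $t(v,a)$ for Bob when he sees the word $v$ and the message $a$. Let $\chi(\tau)$ be $1$ if $\tau$ has an odd number of ones and $-1$ otherwise, and put

$$z(w)=\sum_\tau\chi(\tau)\,s(w,\tau).$$

Unless we say otherwise, Bob receives $\chi(\tau)b$ under stay and $0$ under the other probes. Alice sends $a$ with probability $(1+a\,s(w,\tau))/2$, and $\sum_\tau\chi(\tau)=0$. Therefore

$$P(v,a)\cdot\mathrm{EU}[B\mid\mathrm{Do}(b),v,a]=\frac{ab\,z(v)}{16|R||W|}.\tag{1}$$

**Lemma 6:** *Fix a word $w$.*

*(a) If there is an $i$ such that flipping $\tau_i$ never changes $s(w,\tau)$, then $z(w)=0$.*

*(b) Let $I\subseteq\{1,2,3\}$. Suppose $s(w,\tau)$ is $1$ when $\tau_i=1$ for some $i\in I$, and $0$ otherwise. Then $z(w)=1$ if $I=\{1,2,3\}$, and $z(w)=0$ if not.*

**Proof:** In (a), the terms cancel in pairs. In (b), if some $i$ is missing from $I$, apply (a). Otherwise $z(w)=\sum_{\tau\ne000}\chi(\tau)=1$. ∎

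## Deciding Motivation Under Well-Distinguishing Strategies

We first describe an abstract elimination process, and then show that the WD process follows it.

**Definition 7:** A *clause system* consists of a word $\bot$ and six local maps $g_{ij}$, for $i\in\{1,2,3\}$ and $j\in\{1,2\}$, each of which fixes $\bot$. *Clause $i$* of a word $w$ is $\{g_{i1}(w),g_{i2}(w)\}$. Let $L_0=W\setminus\{\bot\}$, and let $L_{k+1}$ be the set of words all three of whose clauses meet $L_k$.

Since $\bot\notin L_1$, these sets decrease to a limit $L$. A word is in $L$ exactly when all its clauses meet $L$.

The *game of the clause system* has seven probes: stay and the six pairs $ij$. We set $g_{\tau,ij}(w)=g_{ij}(w)$ if $\tau_i=1$, and $g_{\tau,ij}(w)=\bot$ otherwise. Alice receives $b$ under each probe $ij$ and $0$ under stay. Thus

$$\mathrm{EU}[A\mid\mathrm{Do}(a),w,\tau]=\frac17\sum_{i,j}t\big(g_{\tau,ij}(w),a\big).\tag{2}$$

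**Lemma 8:** *In the game of a clause system:*

*(a) For $k\ge1$, every $t\in\mathrm{WD}_{2k}$ has $t(v,a)=0$ whenever $v\notin L_k$.*

*(b) If $L_{k+1}\neq\emptyset$, then $D_A$ is motivated with respect to $\mathrm{WD}_{2k}$.*

*(c) If $L\ne\emptyset$, then $D_A$ is motivated at a WD equilibrium. If $L=\emptyset$, then $D_A$ is not motivated with respect to WD strategies.*

**Proof:** For (a), suppose that every $t\in\mathrm{WD}_{2k}$ satisfies $t(v,a)=t(\bot,a)$ for all $v\notin L_k$. This is trivial for $k=0$, and for $k\ge1$ it follows from (a) for $k$. We prove (a) for $k+1$.

Let $w\notin L_{k+1}$, so that some clause $i$ of $w$ misses $L_k$. Against any $t\in\mathrm{WD}_{2k}$, flipping $\tau_i$ leaves (2) unchanged. By condition 1, it also leaves $s(w,\tau)$ unchanged for every $s\in\mathrm{WD}_{2k+1}$. Lemma 6(a) gives $z(w)=0$. By (1), Bob is indifferent at $(w,a)$ against every such $s$. Condition 2 then forces $t(w,a)=0$ in $\mathrm{WD}_{2k+2}$.

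For (b), let $t^k(v,a)=a$ if $v\in L_k$, and $t^k(v,a)=0$ otherwise. Against $t^k$, the value of (2) is $a/7$ times the number of pairs $ij$ with $\tau_i=1$ and $g_{ij}(w)\in L_k$. Alice's balanced response $s^k$ therefore has the form in Lemma 6(b), where $I$ indexes the clauses of $w$ that meet $L_k$. Hence $z$ is the indicator of $L_{k+1}$.

Because $s^k(w,000)=0$, all of Bob's contexts have positive probability. By (1), his balanced response to $s^k$ is $t^{k+1}$. Lemma 3 now gives $t^k\in\mathrm{WD}_{2k}$ and $s^k\in\mathrm{WD}_{2k+1}$ for all $k$. If $w\in L_{k+1}$, Alice strictly prefers $a=1$ at $(w,111)$ against $t^k$.

For (c), note that $L_k=L$ for all large $k$. The profile $(s^k,t^k)$ is then independent of $k$, so it is WD, and its components are best responses to each other. If $L\ne\emptyset$, Alice is motivated at this profile. If $L=\emptyset$, then by (a) Bob's only WD strategy is $t=0$, and (2) vanishes. ∎

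**Theorem 9:** *Deciding whether a decision is motivated with respect to WD strategies is EXP-complete. The following hold already for probe games on $G_n$, with domains of constant size and utilities in $\{-1,0,1\}$.*

*(a) It is EXP-hard to distinguish games in which $D_A$ is motivated at a WD equilibrium from games in which it is motivated at no WD profile. For some $\varepsilon>0$, no deterministic algorithm does so in time $O(2^{\varepsilon n})$.*

*(b) For every $n\geq 3$ there is a game in which $D_A$ is motivated with respect to $\mathrm{WD}_{2^n}$ but not with respect to $\mathrm{WD}$.*

**Proof:** Membership is Proposition 4. Fix an alternating linear-space machine and an input of length $m$, and take a sufficient tape length $n=O(m)$. Let $w^*$ be the initial configuration, and let $\bot$ be any rejecting configuration. Define the clauses of each word according to its state.

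| State of $w$ | Clause 1 | Clause 2 | Clause 3 |
|---|---|---|---|
| rejecting | $\{\bot\}$ | $\{\bot\}$ | $\{\bot\}$ |
| accepting | $\{w^*\}$ | $\{w^*\}$ | $\{w^*\}$ |
| universal | $\{c_1(w)\}$ | $\{c_2(w)\}$ | $\{w^*\}$ |
| existential | $\{c_1(w),c_2(w)\}$ | $\{w^*\}$ | $\{w^*\}$ |

The maps involved are local, so the game can be written down in polynomial time. Call a configuration reachable from $w^*$ *good* if the machine accepts from it, and *bad* otherwise.

Suppose $w^*$ is good. Every clause of a good configuration then contains a good configuration, and $\bot$ is not good. By induction on $k$, all good configurations lie in $L_k$. Thus $L\ne\emptyset$.

Suppose $w^*$ is bad. Rejecting configurations are outside $L$, and every other bad configuration has a clause consisting of bad successors. By induction from the leaves of the computation, no bad configuration is in $L$. In particular, $w^*\notin L$. The third clause of every word, reachable or not, now misses $L$. Thus $L=\emptyset$.

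Lemma 8(c) completes the reduction. For the time bound, apply it to a language in time $2^{O(m)}$ but not $O(2^m)$, and recall that $n=O(m)$.

For (b), take a deterministic machine that runs a counter on its tape and rejects after $\ell\ge2^n$ steps. Treat its non-halting states as universal, with $c_1=c_2$. We have just shown that $L=\emptyset$. On the other hand, the configuration $d$ steps from the end lies in $L_k$ whenever $k<d\le\ell$. This follows by induction on $k$, since its clauses contain only its successor and $w^*$. So $w^*\in L_{\ell-1}$. By Lemma 8(b), $D_A$ is motivated with respect to $\mathrm{WD}_{2\ell-4}$, which is contained in $\mathrm{WD}_{2^n}$. ∎

The two agents in these games have unrelated utilities. One might expect the difficulty to disappear when their interests are identical or exactly opposed, but it does not.

**Proposition 10:** *Motivation with respect to WD strategies is EXP-complete for probe games with $U_A=U_B$, and also for probe games with $U_A=-U_B$.*

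**Proof:** Negating one agent's utility affects neither Definition 1 nor Definition 2, so we may take $U_A=U_B$. It suffices to modify the game of a clause system so that $D_A$ is motivated exactly when $L\ne\emptyset$.

Add a new state, and call the words with that state *void*. The sets $L_k$ still refer to the original words. From a void word, every probe leads to the same word and pays $0$. For the other words, keep the seven probes and add an eighth, which leads to $w$ if $\chi(\tau)=1$ and to a fixed void word otherwise. Both agents receive $3b$ under stay, $2b$ under each probe $ij$, and $0$ under the eighth probe.

At void words, both agents' expected utilities are zero. At the other words,

$$8\,\mathrm{EU}[A\mid\mathrm{Do}(a),w,\tau]=3t(w,a)+2\sum_{i,j}t\big(g_{\tau,ij}(w),a\big),$$

$$P(v,a)\big(\mathrm{EU}[B\mid\mathrm{Do}(b),v,a]-2b\big)=-\frac{ab\,z(v)}{128|W|}.$$

To obtain the second identity, subtract $2b$ from each payoff. The probes $ij$ then contribute nothing, while stay and the eighth probe together contribute $-\chi(\tau)b$ for each tag.

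Now repeat the induction of Lemma 8(a). When $z(w)=0$, action $b$ is worth $2b$ to Bob at $(w,a)$. So condition 1 forces every $t\in\mathrm{WD}_{2k}$, for $k\ge1$, to take a single value on all contexts whose word is non-void and outside $L_k$. If $L=\emptyset$, Alice is therefore not motivated.

Suppose $L\ne\emptyset$. For $w\in L$, let $s_w$ equal $1/2$ at $(w,111)$ and $0$ elsewhere. Let $t_w$ equal $1$ at $(w,1)$ and $0$ elsewhere. We claim that these strategies witness one another's distinctions.

Against $s_w$, the value of $b=1$ lies strictly between $0$ and $2$ at $(w,1)$. In every other context it is $0$ or at least $2$. The value of $b=-1$ is its negative. This witnesses all distinctions of $t_w$.

Against $t_w$, eight times the value of $a=1$ is an odd integer in contexts with word $w$, and an even integer elsewhere. The value of $a=-1$ is zero. This separates the two messages at $(w,111)$, and separates that context from all contexts with other words. It remains to separate it from $(w,\tau)$ when some $\tau_i=0$. Choose $v\in L$ in clause $i$ of $w$. Since $v\ne\bot$, the message $a=1$ is worth strictly more at $(w,111)$ than at $(w,\tau)$ against $t_v$.

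By induction, all the $s_w$ and $t_w$ survive every round, and Alice is motivated against $t_w$. ∎

This proposition uses the fact that condition 1 compares the sizes of expected utilities. In Lemma 8, by contrast, every distinction made by $s^k$ and $t^{k+1}$ reflects a difference in which actions are best.

## Deciding Motivation Under Well-Distinguishing Equilibria

Pfeffer and Gal's theorem also covers motivation with respect to WD equilibria. This question is of a different kind, because an equilibrium can encode a guess.

Let $\mathrm{clip}(u)=\max(-1,\min(1,u))$, applied to vectors coordinatewise. Call a rational number *even* if it can be written with an even numerator and an odd denominator. Sums and negatives of even numbers are even, and $1$ is not even.

**Lemma 11:** *Let $g_1,g_2,g_3$ be local maps, and let $\mu_1(w),\mu_2(w),\mu_3(w)$ be even numbers that depend only on the header of $w$. Define a linear map $M$ on $\mathbb R^W$ by*

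$$(My)(w)=\sum_j\mu_j(w)\,y(g_j(w)).$$

*There is a probe game, constructible in polynomial time, in which the following are equivalent:*

*(i) $D_A$ is motivated at some Nash equilibrium;*

*(ii) some $y$ satisfies $y=\mathrm{clip}(My)$ and $My\ne y$;*

*(iii) $D_A$ is motivated at some WD equilibrium.*

**Proof:** The probes are stay and $j=1,2,3$, where probe $j$ leads to $g_j(w)$. Alice receives $\chi(\tau)\mu_j(w)b$ under probe $j$, and $-\chi(\tau)b$ under stay. Writing $K=M-\mathrm{Id}$, we have

$$\mathrm{EU}[A\mid\mathrm{Do}(a),w,\tau]=\frac{\chi(\tau)}4\,\big(K\,t(\cdot,a)\big)(w).\tag{3}$$

Assume (i), and let $(s,t)$ be such an equilibrium. Put $y=(t(\cdot,1)-t(\cdot,-1))/2$. Alice's gain from sending $1$ rather than $-1$ is $\chi(\tau)(Ky)(w)/2$, so $Ky\ne0$.

If $(Ky)(w)>0$, then $s(w,\tau)=\chi(\tau)$ and $z(w)=8$. Both of Bob's contexts at $w$ have positive probability, and (1) forces $t(w,a)=a$. Thus $y(w)=1<(My)(w)$. The case $(Ky)(w)<0$ is symmetric. If $(Ky)(w)=0$, then $(My)(w)=y(w)\in[-1,1]$. In all cases $y(w)=\mathrm{clip}((My)(w))$, which proves (ii).

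Assume (ii). Put $t(v,a)=a\,y(v)$ and $s(w,\tau)=\chi(\tau)\,\mathrm{sign}((Ky)(w))$, where $\mathrm{sign}(0)=0$. By (3), Alice is best responding and is motivated. Where $(Ky)(v)=0$, we have $z(v)=0$ and Bob is indifferent. Elsewhere the fixed-point equation gives $y(v)=\mathrm{sign}((Ky)(v))=z(v)/8$, so Bob is best responding by (1).

It remains to show that this equilibrium is WD. We show that all of Bob's strategies, together with all of Alice's strategies of the form $\chi(\tau)f(w)$, witness one another's distinctions. By induction, they then survive every round.

Take $f$ to be the indicator of a word $v$. All of Bob's contexts have positive probability. The value of $b=1$ is positive at $(v,1)$, negative at $(v,-1)$, and zero elsewhere. As $v$ varies, this witnesses every distinction Bob can make.

In each row of $K$, the diagonal entry is the only entry that is not even. So no row is zero, and no two different rows are equal up to sign. The vectors $t(\cdot,1)$ and $t(\cdot,-1)$ range independently over $[-1,1]^W$. By (3), Alice therefore has a witness for distinguishing her messages in any context. She also has one for distinguishing any two contexts that differ in their word or in $\chi(\tau)$. A strategy $\chi(\tau)f(w)$ makes no other distinctions. This proves (iii), which plainly implies (i). ∎

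**Theorem 12:** *For two-agent MAIDs, deciding whether a decision is motivated with respect to WD equilibria is NEXP-complete. Hardness holds for probe games on $G_n$ whose domains and table entries have constant size.*

**Proof:** Membership is Proposition 4. Fix a language in nondeterministic time $2^{O(m)}$, an input, and the corresponding succinct formula.

Consider a machine, using $n=O(m)$ cells, that universally chooses a clause of the formula and existentially chooses one of its literals. It then erases everything except the name of the variable, returns to the start of that name, and halts in state *pos* or *neg* according to the sign of the literal. Deterministic steps count as universal. Let $w^*$ be the initial configuration. Add a further state *var*, and let $\hat w$ be $w$ with its state replaced by *var*. The map $w\mapsto\hat w$ is local, and it sends all reachable halting configurations for the same variable to the same word.

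A truth assignment gives a truth value to each reachable configuration. Halting configurations take the value of their literal, universal ones take the conjunction of their successors, and existential ones take the disjunction. The assignment satisfies the formula exactly when $w^*$ is true.

Define

$$\varphi(u)=\mathrm{clip}\big(18\,\mathrm{clip}(2u/9)-6\,\mathrm{clip}(2u/3)\big).$$

This function is continuous and odd. It is zero on $[-3/2,3/2]$ and positive beyond $3/2$. For $u\ge2$, the argument of the outer clip is at least $2$, so $\varphi(u)=1$.

Consider the equations $x(w)=\varphi(u(w))$ for all $w\in W$, where $\rho=x(w^*)$ and $u(w)$ is as follows.

| State of $w$ | $u(w)$ |
|---|---|
| universal | $\frac23\big(\rho+x(c_1(w))+x(c_2(w))\big)$ |
| existential | $\frac23\big(2\rho+x(c_1(w))+x(c_2(w))\big)$ |
| *pos* or *var* | $\rho+x(\hat w)$ |
| *neg* | $2\rho-x(\hat w)$ |

Suppose there is a nonzero solution. Its entries lie in $[-1,1]$. If $\rho=0$, then $|u(w)|\le4/3$ for all $w$, which gives $x=0$. So $\rho\ne0$, and by oddness we may assume $\rho>0$. Declare a variable true when the value of $x$ at its *var* word exceeds $1/2$.

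We claim that every reachable $w$ with $x(w)>0$ is true. Such a $w$ has $u(w)>3/2$. In state *pos* this gives $x(\hat w)>1/2$, and in state *neg* it gives $x(\hat w)<1/2$. In a universal state it makes $x$ positive at both successors, and in an existential state at one or both. The claim follows by induction from the leaves. Applied to $w^*$, it shows that the formula is satisfiable.

Conversely, take a satisfying assignment. On the reachable configurations, and on the *var* words of the halting ones, let $x$ be the truth value, written as $0$ or $1$. The equations for these words involve no other words. They hold because $\rho=1$, so that $u(w)\ge2$ at true words and $0\le u(w)\le4/3$ at false ones. Keeping these values fixed, Brouwer's theorem supplies values in $[-1,1]$ that solve the remaining equations. We obtain a solution with $u(w^*)\ge2$.

Finally, make three copies of each state, so that each word $w$ has copies $w^1,w^2,w^3$. Write the equations as

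$$y(w^1)=\mathrm{clip}\big(\tfrac29u(w)\big),\qquad y(w^2)=\mathrm{clip}\big(\tfrac23u(w)\big),$$

$$y(w^3)=\mathrm{clip}\big(18y(w^1)-6y(w^2)\big),$$

where $u$ is computed from $x(w)=y(w^3)$. This system has the form $y=\mathrm{clip}(My)$ required by Lemma 11. Each equation has at most three terms, taken at local maps, with even coefficients determined by the state.

If the formula is unsatisfiable, the only solution is $y=0$, for which $My=y$. If it is satisfiable, there is a solution in which the coordinate of $My$ at the third copy of $w^*$ is at least $2$, so $My\ne y$. Lemma 11 completes the reduction. ∎

One purpose of reasoning patterns is to explain decisions. Let an *explanation system* be a polynomial-time algorithm that reads a MAID, a decision and a string, and either accepts or rejects the string. The string may describe paths, numbers, strategies or anything else. Call the system *exact* if it accepts some string precisely when the decision is motivated with respect to WD equilibria.

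**Corollary 13:** *For every exact explanation system there is an $\varepsilon>0$ such that, for infinitely many $n$, there is a probe game on $G_n$ with $O(n)$ table entries of constant size in which $D_A$ is motivated at a WD equilibrium, but every accepted explanation is longer than $2^{\varepsilon n}$.*

**Proof:** Apply the reduction of Theorem 12 to a language in nondeterministic time $2^{O(m)}$ but not $O(2^m)$. If the conclusion failed for a given $\varepsilon$, we could recognize this language by constructing the game, guessing an explanation, and checking it. Since $n=O(m)$, this takes time $\mathrm{poly}(m)\,2^{O(\varepsilon m)}$. For small enough $\varepsilon$, that is a contradiction. ∎

## Other Solution Concepts and Other Patterns

Could a different solution concept avoid these lower bounds? The games of Theorems 9 and 12 have an equilibrium in which both agents play uniformly, and a concept that selected only that equilibrium would find them easy. We now give games in which no selection helps.

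Form $G'_n$ from $G_n$ by deleting $D_A\to D_B$ and adding $D_A\to U_A$ and $D_A\to U_B$. Add a third agent, Carol, whose decision $D_C$ has no parents and whose utility has parents $D_C$, $H$ and $D_B$. Every decision now has a direct effect and no other pattern. The underlying treewidth is still at most six.

In a game on $G'_n$, repeatedly delete an action in a context whenever another action is strictly better there against all remaining profiles. Call the surviving profiles *undominated*. Contexts have fixed positive probabilities, so all Nash equilibria and all rationalizable profiles are undominated.

**Theorem 14:** *Let $S$ be a solution concept with the following two properties in every game on the graphs $G'_n$.*

1. *Every profile in $S$ is WD or undominated.*
2. *Some profile in $S$ is undominated.*

*Then deciding whether $D_C$ is motivated with respect to $S$ is EXP-hard. In particular, this holds for every refinement of WD that always contains a Nash equilibrium, for every nonempty refinement of Nash equilibrium, and for rationalizability.*

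**Proof:** Take the machine, $w^*$ and $\bot$ from the proof of Theorem 9, but change the clauses. A universal word has clauses $\{c_1(w)\},\{c_2(w)\},\{c_2(w)\}$. An existential word has three copies of $\{c_1(w),c_2(w)\}$. A halting word has three copies of $\{\bot\}$. A reachable non-halting word is then good exactly when each of its clauses contains a good word.

Use the seven probes of this clause system and two more: *root*, which leads to $w^*$, and *null*, which leads to $\bot$. Actions are now $0$ and $1$, and we again write $s(w,\tau)$ and $t(v)$ for expected actions. Action $0$ pays its owner nothing. Action $1$ pays as follows.

- Alice receives $2b$ under each probe $ij$, $-1$ under stay, and $0$ otherwise.
- Bob receives $1$ if his word is accepting, and $-1$ otherwise. If his word is non-halting and the probe is stay, he also receives $144|W|\chi(\tau)a$.
- Carol receives $9b$ under root, $-9b$ under null, and $0$ otherwise.

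The state of Bob's word is a function of $H$, and $|W|$ has $O(n)$ bits. So this is a game on $G'_n$ of polynomial size. The expected utilities of action $1$ for Alice, for Bob at a non-halting word $v$, and for Carol are, respectively,

$$\frac19\Big(2\sum_{i,j}t(g_{\tau,ij}(w))-1\Big),\qquad \frac{2z(v)}{P(v)}-1,\qquad t(w^*)-t(\bot).$$

We first claim that every undominated profile has $t(w)=1$ at good words and $t(w)=0$ at bad words. At halting words Bob has a dominant action, which gives the claim there and also gives $t(\bot)=0$. Suppose the claim holds at the successors of $w$. Alice then strictly prefers action $1$ at $(w,\tau)$ if some clause $i$ with $\tau_i=1$ contains a good word, and strictly prefers action $0$ otherwise. By Lemma 6(b), $z(w)$ is $1$ if $w$ is good and $0$ if it is bad. The value of Bob's action $1$ is at least $1$ in the first case and is $-1$ in the second. This proves the claim.

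We next claim that every WD profile has $t(w)=t(\bot)$ at bad words. By Proposition 4 the elimination stabilizes, so every distinction made by a WD strategy has a WD witness. At a rejecting word, Bob's two actions are worth $0$ and $-1$, as they are at $\bot$, so condition 1 gives the claim. Any other bad word $w$ has a clause $i$ consisting of bad successors. By induction, flipping $\tau_i$ does not change Alice's expected utilities at $w$ against any WD strategy. Condition 1 and Lemma 6(a) give $z(w)=0$. Bob's actions at $w$ are again worth $0$ and $-1$, so $t(w)=t(\bot)$.

If the machine accepts, Carol is motivated at every undominated profile, and $S$ contains one. If it rejects, she is indifferent at every profile that is WD or undominated, and hence at every profile in $S$. ∎

Carol can be replaced by an entire game. This shows that no reasoning pattern is an easy case.

**Corollary 15:** *For each of the four reasoning patterns, motivation with respect to WD strategies is EXP-complete for decisions that exhibit that pattern and no other, in MAIDs with at most four agents.*

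**Proof:** Theorem 9 covers signaling. Theorem 14 covers direct effect, since WD contains a Nash equilibrium (Pfeffer & Gal 2007, Proposition 3).

For manipulation or revealing/denying, take a two-agent MAID $\mathcal M$ with a decision $D$ that has only that pattern and is motivated with respect to WD strategies. Pfeffer and Gal's first payoff matrix and their treasure example will do. In each, the second mover's balanced response to the uniform strategy is WD by Lemma 3, and it gives the first mover a strict preference.

Put $\mathcal M$, with its own two agents, in place of Carol. Give each of its utility nodes the additional parents $H$ and $D_B$, and multiply it by Carol's payoff for action $1$. A path that leaves $\mathcal M$ has converging arrows at a utility node and is blocked there, so the patterns of $D$ do not change. By independence, every conditional expected utility in $\mathcal M$ is multiplied by $\lambda=t(w^*)-t(\bot)$. The WD strategies of Alice and Bob are unaffected.

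If the machine rejects, then $\lambda=0$ at every WD profile, and $D$ is not motivated. If it accepts, Alice and Bob have WD strategies with $\lambda=1$, namely those of any WD equilibrium of the game with Carol. By induction on $k$, the agents of $\mathcal M$ then have the same $\mathrm{WD}_k$ strategies as in $\mathcal M$ alone. So $D$ is motivated. ∎

## Conclusion

The four reasoning patterns give a short, efficiently testable necessary condition for an agent to care about its decision. We have determined the cost of making that condition exact when decisions can have many observations. It is deterministic exponential time for WD strategies, and nondeterministic exponential time for WD equilibria of two-agent games. No refinement of WD that keeps a Nash equilibrium avoids the first lower bound. In particular, any polynomial-time procedure that discards only unmotivated decisions must sometimes keep an unmotivated one.

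Our examples have two features that suggest further work. They rely on exact ties between expected utilities, so it would be interesting to study a version of WD that ignores small differences. They also rely on each of two agents reasoning about the other's strategy. We leave open the problem of characterizing the graphs on which the WD process stops within a bounded number of rounds, whatever the domains and parameters.
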